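# Mesoscopic Capacitors without Wigner–Dyson Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopar, Mello and Büttiker obtained the capacitance distribution of a one-channel chaotic cavity from an invariance conjecture of Wigner. We ask how far the spectrum can depart from random-matrix statistics while this distribution stays exactly the same. The levels are stationary and ergodic, and the widths are independent chi-square variables with $\beta$ degrees of freedom, at perfect coupling. We show that the distribution forces the fraction of spacings longer than $s$ mean spacings to be at most $e^{-\pi\beta s/2}$, up to a power of $s$. For $\beta=2,4$ we construct spectra that attain this exponential rate, although the random-matrix tail is Gaussian. For $\beta=1,2,4$ we also construct spectra, different from that of Wigner and Dyson, whose width and nearest-neighbor spacing distributions both obey Wigner's conjecture.

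---

A small conductor stores charge in a limited supply of quantum states, so its capacitance carries information about its spectrum. For a cavity with one open channel, the ratio of the electrochemical to the geometric capacitance is $\alpha=\tau/(\tau+\eta)$, where $\tau$ is the dimensionless time delay and $\eta>0$ is a constant of the device [1,2]. The distributions of $\alpha$ and $\tau$ thus determine each other.

For a chaotic cavity of symmetry class $\beta$, Gopar, Mello and Büttiker [2] found the time-delay density
$$w_\beta(\tau)=\frac{\kappa^\kappa}{\Gamma(\kappa)}\,\tau^{-\kappa-2}e^{-\kappa/\tau},\qquad \kappa=\beta/2, \tag{1}$$
the unitary case being also contained in Ref. [3]. Their argument uses the levels only through Wigner's conjecture [4] that a change of boundary condition preserves the distributions of spacings and widths. They left open which spectra have this property. Their simulations confirmed it, as regards the widths, for the Gaussian ensembles, and contradicted it for Poisson levels.

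The conjecture was later established for the Gaussian ensembles [5], and its counterpart for all $\beta$ follows from Refs. [6,7]. These results concern a single level process, the Wigner–Dyson (WD) spectrum, or $\mathrm{Sine}_\beta$ process. In contrast, the distribution of the phase shift at one energy is the same for a wide class of stationary spectra [8]. Recent work characterizes the WD spectrum by infinite systems of equations [9], while lattice processes can imitate its band-limited correlations for $\beta=2$ [10]. We know of no earlier non-WD spectrum that gives Eq. (1) with independent widths.

In this letter we construct such spectra and bound the frequency of their large gaps.

We set the mean level spacing equal to one. A *spectrum* is a stationary, ergodic, simple point process $X$ of unit density for which $\sum_{x\in X}1/x$ converges almost surely. Sums and products over all levels are taken with a cutoff $|x|\le\Lambda\to\infty$. The widths $\Gamma_x$ are independent of each other and of $X$, and $u=\pi\Gamma$ has the chi-square density
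$$\widehat Q_\beta(u)=\frac{\kappa^\kappa}{\Gamma(\kappa)}\,u^{\kappa-1}e^{-\kappa u}. \tag{2}$$
The normalization $\langle u\rangle=1$ corresponds to perfect coupling. As in Ref. [2],
$$K(E)=\sum_{x\in X}\frac{\Gamma_x}{x-E}=\tan\frac{\theta(E)}2,\qquad S=e^{i\theta},\qquad \tau=\frac{\theta'}{2\pi}=\frac{K'}{\pi(1+K^2)}. \tag{3}$$
The fluctuating part of the series converges because $\sum x^{-2}<\infty$. Wigner's transforms are $K_\phi=\tan(\theta/2+\phi)$.

Let $F(s)$ be the fraction of nearest-neighbor spacings that exceed $s$. For the WD spectrum, $\log F(s)\sim-\beta\pi^2s^2/16$ [11]. Our main results are the following two theorems.

*Theorem 1.* Let $\beta>0$. If a spectrum with the widths (2) has the time-delay distribution (1), then
$$F(s)\le C\,s^{3\beta/2+3}\,e^{-\pi\beta s/2},\qquad s\ge1. \tag{4}$$

*Theorem 2.* Let $\beta=2$ or $4$, and let $k\ge1$ be an integer. There is a spectrum for which, with the widths (2), the joint distribution of $S$ and $\tau$ at any $k$ energies is exactly that of the WD spectrum, while
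$$F(s)\ge\exp\left(-k\pi\beta s/2-Cs^{2/3}\right),\qquad s\ge1. \tag{5}$$
In particular, Eq. (1) holds, and the widths of every $K_\phi$ have the distribution (2).

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\beta$ and $k$. Taking $k=1$, we see that for $\beta=2,4$ *the slowest decay of $F$ compatible with the capacitance distribution of Ref. [2] has exponential rate exactly $\pi\beta/2$*. Theorem 1 also excludes Poisson levels, $F(s)=e^{-s}$, in all three symmetry classes.

A different construction covers the orthogonal class too, and both halves of the conjecture.

*Theorem 3.* Let $\beta=1,2$ or $4$. There is a non-WD spectrum for which, with the widths (2), every $K_\phi$ has the width distribution (2) and the WD distribution of nearest-neighbor spacings.

We first derive the bound (4).

*Proof of Theorem 1.* Consider the entire function $\zeta(z)=\prod_x(1-z/x)$, and let $y=\operatorname{Im}z\ne0$. We use the familiar fact that averages over the widths produce spectral determinants [3,12]. The numbers $t_x=|z|^2/x^2-2\operatorname{Re}z/x$ satisfy $1+t_x=|1-z/x|^2>0$, so that
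$$\langle e^{-\pi\kappa\Gamma t_x}\rangle_\Gamma=|1-z/x|^{-\beta}.$$
We multiply these identities over $|x|\le\Lambda$. By Jensen's inequality, the remaining levels contribute a factor at least $\exp(-\kappa\sum_{|x|>\Lambda}t_x)$, which tends to one. Hence, with $K$, $K'$ and $\tau$ evaluated at $E=0$,
$$\langle|\zeta(z)|^{-\beta}\rangle\le\left\langle e^{2\pi\kappa K\operatorname{Re}z-\pi\kappa|z|^2K'}\right\rangle\le\left\langle\exp\left[\frac{\kappa(\operatorname{Re}z)^2}{|z|^2\tau}-\pi^2\kappa|z|^2\tau\right]\right\rangle. \tag{6}$$
In the second step we inserted $K'=\pi\tau(1+K^2)$ and maximized over $K$. Only the distribution of $\tau$ is now needed.

With Eq. (1) and the substitution $\tau=y^2t/|z|^2$, the last average becomes
$$|z/y|^{\beta+2}\int_0^\infty w_\beta(t)\,e^{-\pi^2\kappa y^2t}\,dt.$$
For $\epsilon=1/(1+|y|)$ we have
$$(1-\epsilon)\kappa/t+\pi^2\kappa y^2t\ge\pi\beta|y|\sqrt{1-\epsilon}\ge\pi\beta(|y|-1).$$
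What remains of the integral after this estimate equals $\epsilon^{-\kappa-1}$. Therefore
$$\langle|\zeta(z)|^{-\beta}\rangle\le R(z):=e^{\pi\beta}(1+|y|)^{\kappa+1}\,|z/y|^{\beta+2}\,e^{-\pi\beta|y|}. \tag{7}$$

Let $\ell\ge2$. The map $z=2\ell\omega/(1+\omega^2)$ takes the unit disc onto the plane cut along the real half-lines $|x|\ge\ell$. Denote by a bar the mean over the circle $\omega=re^{it}$, with $r=1-1/\ell$.

If $(-\ell,\ell)$ contains no level, then $\log|\zeta|$ is harmonic in the cut plane, and $\overline{\log|\zeta|}=\log|\zeta(0)|=0$. On this event Jensen's inequality gives
$$\exp(-\overline{\log R})\le\overline{|\zeta|^{-\beta}/R}.$$
The right side has expectation at most one, so the event has probability at most $\exp(\overline{\log R})$.

On the circle,
$$|y|=\frac{2\ell r(1-r^2)|\sin t|}{(1-r^2)^2+4r^2\cos^2t},\qquad \left|\frac zy\right|\le\frac{2\ell}{|\sin t|}.$$
Thus $\overline{|y|}=(4\ell/\pi)\arctan r$ lies between $\ell-4/\pi$ and $\ell$. Also $\overline{\log|z/y|}\le\log4\ell$ and, by concavity, $\overline{\log(1+|y|)}\le\log(1+\ell)$. The interval is therefore empty with probability at most $C\ell^{3\beta/2+3}e^{-\pi\beta\ell}$. This probability equals $\int_{2\ell}^\infty F(s)\,ds\ge F(2\ell+1)$, and (4) follows. ∎

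We turn to the constructions. They use three known facts about the WD spectrum for $\beta=1,2,4$.

(a) Its two-level correlation function is bounded, and the number of levels in an interval of length $L$ has variance at most $C\log(2+L)$ [13]. It is mixing under translations [14].

(b) Given the levels outside a bounded interval and the number of levels inside, the latter have a density proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\ \prod_i\ \prod_{y\ \mathrm{outside}}|1-x_i/y|^\beta$$
(Ref. [15], Theorem 2.1).

(c) With the widths (2), the law of the function $K_\phi$ does not depend on $\phi$ [5–7,16].

The width half of Wigner's conjecture is a statement about a single energy. The next lemma is the argument of Refs. [2,4], read in both directions.

*Lemma 1.* The widths of every $K_\phi$ have the distribution (2) if and only if, at a fixed energy, $S$ is uniform and independent of $\tau$, and $\tau$ has the distribution (1).

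*Proof.* The poles of $K_\phi$ interlace the levels, so they have unit density. At such a pole, $S=-e^{-2i\phi}$ and $u=1/\tau$. Let $Q_\phi$ be the distribution of $u$ over these poles. Averaging a function $G\ge0$ over $0\le E\le1$ and changing variables from $E$ to $\theta$, we get
$$\langle G(S,\tau)\rangle=\int_0^\pi\frac{d\phi}\pi\int u\,G(-e^{-2i\phi},1/u)\,Q_\phi(du).$$
The stated joint law is therefore equivalent to $Q_\phi=\widehat Q_\beta$ for almost every $\phi$. The poles and widths move continuously with $\phi$, and interlacing bounds their number in any interval. By dominated convergence $Q_\phi$ is weakly continuous, so the equality extends to every $\phi$. ∎

The reason that gaps can be hidden from $S$ is algebraic. For a finite set $A$, write $f[A]=\prod_{a\in A}f(a)$ and $P_A(x)=\prod_{a\in A}(x-a)$.

*Lemma 2.* Let $A,B$ be disjoint sets of $n>d$ points each. Let $f=p/q$, where $p,q$ are polynomials of degree at most $d$ and $q$ has no zero in $A\cup B$. Then
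$$f[A]=\sum_{I,J}c_{IJ}\,f[(B\setminus J)\cup I], \tag{8}$$
where the sum runs over $I\subset A$, $J\subset B$ with $|I|=|J|=j\le d$, and
$$c_{IJ}=(-1)^d\binom{n-j-1}{d-j}\left(\det_{a\in I,\,b\in J}\frac1{a-b}\right)^{2}\prod_{a\in I}\frac{P_B(a)}{P_A'(a)}\prod_{b\in J}\frac{P_A(b)}{P_B'(b)}. \tag{9}$$

The coefficients do not depend on $f$. For these products, then, any configuration $A$ is equivalent to a signed combination of configurations that differ from $B$ in at most $d$ levels. The identity is a relative of Sylvester's double sums, and rests on the classical rank bound for Löwner matrices [17].

*Proof.* Let $T$ map the values on $B$ of a polynomial of degree less than $n$ to its values on $A$. By Lagrange interpolation,
$$T_{ab}=\frac{P_B(a)}{(a-b)P_B'(b)},\qquad (T^{-1})_{ba}=\frac{P_A(b)}{(b-a)P_A'(a)}.$$
Let $f_A,f_B$ be the diagonal matrices of values of $f$. We may assume $f_B$ invertible, by adding a small constant to $f$ and taking a limit.

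The matrix $f_AT-Tf_B$ annihilates the values of $qg$ whenever $\deg g<n-d$. Hence $G=T^{-1}f_ATf_B^{-1}$ differs from the identity by a matrix of rank at most $d$. It follows that $(1+t)^{d-n}\det(1+tG)$ is a polynomial of degree $d$, with leading coefficient $\det G=f[A]/f[B]$. Extracting the coefficient of $t^d$,
$$\frac{f[A]}{f[B]}=\sum_{j=0}^d(-1)^{d-j}\binom{n-j-1}{d-j}\,e_j(G),$$
where $e_j$ is the sum of the principal minors of order $j$. The Cauchy–Binet formula gives
$$e_j(G)=\sum_{|I|=|J|=j}\det(T^{-1})_{JI}\,\det T_{IJ}\ \frac{f[I]}{f[J]},$$
and Eqs. (8) and (9) follow. ∎

To use this identity we must alter infinitely many stretches of the spectrum, in spite of their long-range interaction. We decouple them with auxiliary bonds, in the manner of Fortuin and Kasteleyn and of Edwards and Sokal [18].

Let $X$ be the WD spectrum. Independently, divide the axis into *windows* $W_i$ by a stationary renewal process, with lengths of density proportional to $L^{-4}$ on $L\ge2$. To a window of length $L$ attach the scales
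$$D=L^{2/5},\qquad\delta=L^{-4}.$$
Call the window *regular* if no level lies within $\delta$ of its ends, and if the number of levels in each initial segment differs from the length of that segment by at most $D$.

Let $\bar X$ be the measure obtained from $X$ by spreading the levels of each regular window uniformly over that window. Let $h_i$ be the primitive of $X-\bar X$ on $W_i$ that vanishes at both ends. Then
$$|h_i(x)|\le\chi(x):=2D\min\{1,\operatorname{dist}(x,\partial W_i)/\delta\},\qquad x\in W_i.$$
For $i\ne j$ define
$$V_{ij}=\beta\iint\log|x-y|\,dh_i(x)\,dh_j(y),\qquad v_{ij}=\beta\int_{W_i}\!\int_{W_j}\frac{\chi(x)\chi(y)}{(x-y)^2}\,dy\,dx.$$
Two integrations by parts give $|V_{ij}|\le v_{ij}$. Given the levels and the windows, *cut* the bond between $W_i$ and $W_j$ with probability $e^{-V_{ij}-v_{ij}}$, independently for all pairs. A window is *free* if it is regular and all its bonds are cut.

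We need two estimates for a given window $W=W_i$ of length $L$, which we center as $[-M,M]$. The other windows have independent lengths. An interval of length $t$ contains at most $1+t/2$ endpoints, and the length distribution has a finite second moment. The window covering a given exterior point $y$ therefore has bounded mean length, and $\langle\chi(y)\rangle\le C$. Integrating, we obtain
$$\langle v_i\rangle\le CD\log L,\qquad v_i=\sum_{j\ne i}v_{ij}. \tag{10}$$

The second estimate concerns the potentials
$$\Psi(x)=\lim_{\Lambda\to\infty}\int_{M<|y|\le\Lambda}\log|1-x/y|\,\bar X(dy),\qquad U(x)=\int_W\log|x-t|\,dt.$$
Let $H$ be the primitive of $\bar X-dy$ outside $W$ that vanishes at $\pm M$. By (a) and the bound on $\chi$, we have $\langle|H(y)|\rangle\le C\log(2+|y|)$. Moreover $H(y)=o(|y|)$ almost surely, by the ergodic theorem.

Since $\int_0^\infty\log|1-x^2/y^2|\,dy=0$, integration by parts shows that $\Psi$ exists inside $W$ and that
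$$(\Psi+U)'(x)=-\int_{|y|>M}\frac{H(y)}{(x-y)^2}\,dy.$$
The oscillation $Z$ of $\Psi+U$ on $|x|\le M-\delta$ consequently satisfies
$$\langle Z\rangle\le C\int_M^\infty\frac{L\log(2+y)}{y\,(y-M+\delta)}\,dy\le C\log^2L. \tag{11}$$

We call *frozen data* the windows, the states of the bonds, the measure $\bar X$, and the levels in all windows that are not free.

*Lemma 3.* Given the frozen data, the configurations in the free windows are independent. In a free window with $n$ levels their law is
$$\nu(dx)\propto\mathbf 1_{\rm regular}\prod_{a<b}|x_a-x_b|^\beta\prod_{a=1}^ne^{\beta\Psi(x_a)}\,dx_a. \tag{12}$$
Redraw each of them independently from a law $\nu'$ on sets of $n$ distinct points of the window, determined from the frozen data by a measurable, translation-invariant rule. Then the result $X'$ is a spectrum.

*Proof.* On the event that $W_i$ is free, condition on the windows, the bonds, the levels outside $W_i$, and the number inside. The weight of a regular configuration is the density in (b) times $\prod_je^{-V_{ij}-v_{ij}}$; the other bonds do not depend on it.

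The density in (b) has the form (12), with the potential $\Psi_X$ of the true exterior levels in place of $\Psi$. Now
$$\beta\int_{W_i}(\Psi_X-\Psi)\,dh_i=\sum_jV_{ij},$$
and the uniform part of $dh_i$ depends only on $n$. The bond factors therefore replace $\Psi_X$ by $\Psi$, up to a constant, which gives (12). This conditional law depends only on the frozen data, although we also conditioned on all other free windows. Independence follows by integrating out finitely many windows in turn.

The process $X'$ is a translation-covariant function of $X$ and of the renewal process, equipped with independent marks for the bonds and the redrawing. The product of a mixing and an ergodic system is ergodic, so $X'$ is stationary and ergodic.

The counting functions of $X$ and $X'$ differ at $y$ by at most twice the length of the window covering $y$. That length has bounded mean and is $o(|y|)$ almost surely. Hence $X'$ has unit density. By (a) and integration by parts, $\sum_{x\in X'}1/x$ converges. ∎

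It is easy to say when the redrawing leaves $S$ and $\tau$ unchanged in law. A real linear combination of $K(E_a)$ and $K'(E_a)$, $a=1,\dots,k$, has the form $\pi\kappa\sum_x\Gamma_xt(x)$, where $t$ is a real combination of $(x-E_a)^{-1}$ and $(x-E_a)^{-2}$. After the width average, a level contributes to its characteristic function the factor
$$f(x)=[1-it(x)]^{-\kappa}. \tag{13}$$
Suppose that in every free window, and for all these $f$,
$$\int f[Y]\,\nu'(dY)=\int f[Y]\,\nu(dY). \tag{14}$$
By Lemma 3, the sums over the windows contained in $[-\Lambda,\Lambda]$ then have the same law for $X$ and $X'$. These sums converge to $K$ and $K'$: the omitted levels of $[-\Lambda,\Lambda]$ lie within $o(\Lambda)$ of its ends, and their total width is $o(\Lambda)$ by the ergodic theorem. Thus *Eq. (14) preserves the joint law of $S$ and $\tau$ at the $k$ energies*.

*Proof of Theorem 2.* Here $\kappa$ is an integer. The function (13) is then rational, of degree at most $d=k\beta$, and it is bounded on the real axis, so Lemma 2 applies.

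We modify only those free windows for which $Z\le D$ and $L$ exceeds a large constant. Let $\Omega$ be the set of configurations in such a window that are regular with $D/2$ in place of $D$, and whose levels are at least $\delta$ apart.

We begin by choosing a configuration with a gap. Put $\ell=L^{2/3}$ and $M'=\sqrt{M^2-\ell^2}$, so that $M-M'\le\ell^2/M=o(D)$. Let $\sigma$ be the image of Lebesgue measure on $[-M',M']$ under
$$t\mapsto\operatorname{sgn}(t)\sqrt{t^2+\ell^2},\qquad\operatorname{sgn}0=1.$$
This is Dyson's equilibrium density around an empty interval $(-\ell,\ell)$ [11].

Divide $[-M',M']$ into $n$ equal cells, whose length tends to one as $L\to\infty$. The images of their midpoints are at least $1/L$ from each other and from $\pm M$. Attach to each image an interval of length $L^{-2}$, pointing away from the origin.

Given $B\in\Omega$ with $n$ levels, draw one point from each interval, independently and uniformly among the points at distance at least $\delta$ from $B$. The excluded length is at most $2n\delta\le4L^{-3}$, so each point has density at most $2L^2$. The resulting set $A$ has a spacing of length at least $2\ell$. Its counting function is within $O(D)$ of that of $\sigma$.

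Next we estimate the coefficients (9). The logarithmic potential of $\sigma$ is
$$U_\sigma(x)=\int_0^{M'}\log|t^2+\ell^2-x^2|\,dt.$$
Using $\int_0^\infty\log|1+c/t^2|\,dt=\pi\sqrt{c_+}$, we find for $|x|\le M$
$$U_\sigma(x)-U(x)=\pi\sqrt{(\ell^2-x^2)_+}-\int_M^\infty\log\Big(1+\frac{\ell^2}{t^2-x^2}\Big)dt-\int_{M'}^M\log(t^2+\ell^2-x^2)\,dt.$$
The first integral is largest at $|x|=M$. Splitting it at $t=M+1$ bounds it by $C(1+\ell^2/M)\log L$. In the second, the argument of the logarithm lies between $t-M'$ and $2M^2$. Hence
$$U_\sigma(x)-U(x)=\pi\sqrt{(\ell^2-x^2)_+}+O(D\log L). \tag{15}$$

Let $Y\subset W$ be a finite set whose counting function is within $O(D)$ of that of $\sigma$. If $x\in W$ is at distance at least $\delta$ from $Y$, then
$$\log|P_Y(x)|=U_\sigma(x)+O(D\log L). \tag{16}$$
To see this, replace $\log|x-t|$ by $\log\max(|x-t|,\delta)$ and integrate by parts. The new function has size and variation $O(\log L)$ on $W$. The replacement changes $U_\sigma$ by $O(\sqrt{L\delta})$, because an interval of length $r\le1$ has $\sigma$-measure $O(\sqrt{Lr})$. The same statement holds with Lebesgue measure and $U$ in place of $\sigma$ and $U_\sigma$.

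We apply (16) to $A$ and $B$, and to these sets with one point removed. Since $|a|\ge\ell$ on $A$, Eq. (15) gives
$$\left|\frac{P_B(a)}{P_A'(a)}\right|\le e^{CD\log L},\qquad\left|\frac{P_A(b)}{P_B'(b)}\right|\le e^{\pi\ell+CD\log L}.$$
The other factors in (9) are bounded by a power of $L$. Therefore
$$|c_{IJ}|\le e^{\pi d\ell+CD\log L}. \tag{17}$$

We can now insert the gap. Writing $\boldsymbol\delta_Y$ for the unit mass at a configuration $Y$, define
$$\rho_1=\int_\Omega\nu(dB)\,\langle\boldsymbol\delta_A\rangle_A,\qquad\rho_2=\int_\Omega\nu(dB)\,\Big\langle\sum_{I,J}c_{IJ}\,\boldsymbol\delta_{(B\setminus J)\cup I}\Big\rangle_A.$$
By Lemma 2, these measures give the same integral to every product $f[Y]$ in (14). The case $f=1$ shows that they have the same total mass.

The signed measure $\rho_2$ is dominated by $\nu$. Indeed, $(B\setminus J)\cup I$ is reached from $B$ by moving at most $d$ levels, one at a time, through regular configurations with levels at least $\delta$ apart. By (16), the potential of the other levels at either end of a move is $U+O(D\log L)$. Since $\Psi+U$ oscillates by at most $Z\le D$, the density (12) changes by a factor $e^{O(D\log L)}$.

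There are at most $(d+1)n^{2d}$ choices of labels for $I$ and $J$. For each choice, the inserted coordinates have conditional density at most $(2L^2)^d$, and the deleted ones range over a volume at most $L^d$. Together with (17), this proves
$$|\rho_2|\le\varepsilon^{-1}\nu,\qquad\varepsilon=e^{-\pi d\ell-CD\log L}.$$
Consequently
$$\nu'=\nu+\varepsilon(\rho_1-\rho_2)\ge\varepsilon\rho_1 \tag{18}$$
is a probability measure satisfying (14). The spectrum $X'$ has the required statistics at $k$ energies. By (c) and Lemma 1, it obeys Eq. (1), and all its transforms have the widths (2).

It remains to count the gaps. A free window with $Z\le D$ receives a spacing of length at least $2\ell$ with conditional probability at least $\varepsilon\nu(\Omega)$. By Lemma 3, the overall probability for a window of length $L$ is at least
$$\varepsilon\,\operatorname{Prob}\{W\text{ is free},\ Z\le D,\ X\cap W\in\Omega\}. \tag{19}$$
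Fact (a) and Chebyshev's inequality, applied on a grid of mesh at most $D/4$, give
$$\operatorname{Prob}\{X\cap W\notin\Omega\}\le CLD^{-3}\log L+CL\delta\to0.$$
By (10), (11) and Markov's inequality, the conditions $X\cap W\in\Omega$, $Z\le D$ and $v_i\le CD\log L$ hold together with probability at least $1/2$. Given the levels and the windows, a regular window is free with probability at least $e^{-2v_i}$. So (19) is at least $e^{-\pi d\ell-CD\log L}$.

Finally, for large $s$, consider the windows with length between $L_s=(s/2)^{3/2}$ and $L_s+1$. Their density is of order $L_s^{-4}$. For them, $s<2\ell\le s+2$ and $D\log L=O(s^{3/5}\log s)$. This gives (5) for large $s$, and hence for all $s\ge1$ by monotonicity. ∎

For $\beta=1$ the function (13) is no longer rational. We replace Lemma 2 by a differential identity, of the kind used to build objects invisible to a family of projections in integral geometry [19].

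*Proof of Theorem 3.* The number of poles of $K_\phi$ in $(E_1,E_2)$ is determined by $K(E_1)$, $K(E_2)$ and the number of levels in that interval. The probability that there are none determines the spacing distribution. By (c) and Lemma 1, it is therefore enough to preserve the joint law of these three variables, and that of $K(E)$ and $K'(E)$.

The argument leading to (14) applies to both. In the first case (13) acquires a constant phase factor on $(E_1,E_2)$. In the second we put $E_1=E_2=E$. For generic coefficients in $t$, which suffice by continuity, we have in either case
$$f(x)=g_1(x-E_1)\,g_2(x-E_2)\,(x-z_1)^{-\kappa}(x-z_2)^{-\kappa}.$$
Here $z_1,z_2$ are the zeros of $1-it$, which are not real, and $g_a(x)$ is $|x|^\kappa$ times a constant that depends on the sign of $x$.

Center the window at the origin and fix nine disjoint open subintervals of $(0,1/10)$. Let $\mathcal O$ be the set of configurations $Y=\{x_1<\dots<x_9\}$ with one level in each. The coefficients of $P_Y(x)=x^9+\sum_{r=0}^8c_rx^r$ are smooth coordinates on $\mathcal O$.

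On $\mathcal O$, the number of levels below $E_a$ takes at most two consecutive values, so it is determined by the sign of $P_Y(E_a)$. Hence
$$f[Y]=G_1(P_Y(E_1))\,G_2(P_Y(E_2))\,P_Y(z_1)^{-\kappa}P_Y(z_2)^{-\kappa}, \tag{20}$$
with continuous functions $G_1,G_2$ and continuous branches of the powers.

Consider the operator
$$\mathcal H=\det\left(\partial/\partial c_{r+r'}\right)_{0\le r,r'\le4}.$$
Suppose first that $G_1,G_2$ are smooth. On the function (20), $\partial/\partial c_r$ acts as $\sum_zz^r\partial^{(z)}$, where $z$ runs over $E_1,E_2,z_1,z_2$ and $\partial^{(z)}$ differentiates the corresponding factor. The $5\times5$ matrix is then a sum of four rank-one matrices with commuting entries, so $\mathcal Hf[Y]=0$. Approximating $G_1,G_2$ locally uniformly by smooth functions, we obtain in general
$$\int f[Y]\,\mathcal H\psi\,dc=0\qquad\text{for all }\psi\in C_c^\infty(\mathcal O). \tag{21}$$
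Also $\int\mathcal H\psi\,dc=0$.

On the other hand, $\mathcal H$ does not annihilate all functions of the spacings. Take
$$\varphi=\sum_{j=1}^5\lambda_jx_j=x_1+x_2+x_3+x_4-4x_5.$$
Since $\partial x_j/\partial c_r=-x_j^r/P_Y'(x_j)$,
$$\det\left(\frac{\partial\varphi}{\partial c_{r+r'}}\right)=-\prod_{j=1}^5\frac{\lambda_j}{P_Y'(x_j)}\prod_{i<j\le5}(x_i-x_j)^2\ne0.$$
For a fixed $Y_0\in\mathcal O$, the translation-invariant function $g=(\varphi-\varphi(Y_0))^5$ thus has $\mathcal Hg(Y_0)\ne0$. A small bump $\psi$ at $Y_0$ satisfies $\int g\,\mathcal H\psi\,dc\ne0$.

We modify the free windows with $L$ large and $|n-L|\le D/2$. By the estimates following (19), which hold for all three values of $\beta$, they have positive density. Give nine levels the signed measure $\mathcal H\psi\,dc$. Give the other $n-9$ an independent smooth probability density, concentrated near evenly spread positions in $W\setminus[-1,2]$.

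The product $\rho$ has bounded density and is supported on a compact set where the density (12) is bounded below. So $\nu'=\nu+\varepsilon\rho$ is a probability measure for some $\varepsilon>0$, chosen measurably from the frozen data. By (21), it satisfies (14).

To distinguish $X'$ from $X$, sum $g$ over all groups of nine consecutive levels with diameter less than $1/10$. On the support of $\rho$, the only such group containing any of the nine special levels is the group they form. The other groups contribute nothing to the change in the mean, since $\int\mathcal H\psi\,dc=0$. Each modified window therefore changes the mean by $\varepsilon\int g\,\mathcal H\psi\,dc$, always with the same sign. The mean per unit length changes, and $X'$ is not the WD spectrum. ∎

To summarize, for stationary ergodic levels with independent, perfectly coupled chi-square widths, the capacitance distribution of Ref. [2] does not identify the WD spectrum in any of the three symmetry classes. Neither does the invariance of the width and nearest-neighbor spacing distributions. The capacitance distribution does force large spacings to be exponentially rare, with rate at least $\pi\beta/2$, and in the unitary and symplectic classes this rate cannot be improved. We have not determined whether it is attained in the orthogonal class. Our examples are point processes, and we do not claim that they arise from billiards.

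---

[1] M. Büttiker, J. Phys. Condens. Matter **5**, 9361 (1993).

[2] V. A. Gopar, P. A. Mello and M. Büttiker, Phys. Rev. Lett. **77**, 3005 (1996).

[3] Y. V. Fyodorov and H.-J. Sommers, Phys. Rev. Lett. **76**, 4709 (1996); J. Math. Phys. **38**, 1918 (1997).

[4] E. P. Wigner, Ann. Math. **53**, 36 (1951); Proc. Cambridge Philos. Soc. **47**, 790 (1951).

[5] P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997); Waves Random Media **9**, 91 (1999).

[6] J. Najnudel and B. Virág, *The bead process for beta ensembles*, arXiv:1904.00848.

[7] B. Valkó and B. Virág, *Palm measures for Dirac operators and the Sine$_\beta$ process*, arXiv:2207.10626.

[8] M. Aizenman and S. Warzel, *On the ubiquity of the Cauchy distribution in spectral problems*, arXiv:1312.7769.

[9] P. Bourgade and J. Huang, arXiv:2607.07617; T. Assiotis, arXiv:2609.06832.

[10] J. C. Lagarias and B. Rodgers, arXiv:1905.12123 and arXiv:1907.03391. These papers also describe an independent construction by T. Tao.

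[11] F. J. Dyson, J. Math. Phys. **3**, 157 (1962); B. Valkó and B. Virág, Ann. Probab. **38**, 1263 (2010).

[12] Y. V. Fyodorov, B. A. Khoruzhenko and A. Nock, arXiv:1304.4368.

[13] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, Amsterdam, 2004).

[14] For a proof valid for all $\beta$, see T. Assiotis and K. Suzuki, arXiv:2610.10849, which builds on L. Dumaz and M. Malvy, arXiv:2603.15289.

[15] D. Dereudre, A. Hardy, T. Leblé and M. Maïda, Commun. Pure Appl. Math. **74**, 172 (2021); arXiv:1809.03989.

[16] In the form used here, (c) follows from Proposition 3 and Lemma 17 of Ref. [7]. After rescaling, they realize the WD levels and the widths (2) as those of a meromorphic Herglotz function $\tilde K=-\cot[(\vartheta(E)-\vartheta_0)/2]$, where $\vartheta_0$ is uniform and independent of the phase function $\vartheta$. The law of $\tilde K$ is thus invariant under Wigner's transformations. By the Herglotz representation, $\tilde K=K+a+bE$ with $a$ real and $b\ge0$. Since $K(iy)\to i$ as $y\to\infty$, we have $\liminf\operatorname{Im}\tilde K(iy)\ge1$. By invariance the same holds for $-1/\tilde K$, which forces $a=b=0$.

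[17] K. Löwner, Math. Z. **38**, 177 (1934); J. J. Sylvester, Philos. Trans. R. Soc. London **143**, 407 (1853).

[18] C. M. Fortuin and P. W. Kasteleyn, Physica **57**, 536 (1972); R. G. Edwards and A. D. Sokal, Phys. Rev. D **38**, 2009 (1988).

[19] F. John, Duke Math. J. **4**, 300 (1938).
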